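# How Weak Is Weak Submodularity? An Exact Loewner Theorem for Matrix Spectral Functions

Claude

*Autonomous unpublished manuscript*

| Spectral bound $\rho$ | 0.1 | 1 | 10 | 100 | $\rho\to0$ | $\rho\to\infty$ |
|---|---|---|---|---|---|---|
| Bound of Bilmes, Bhatt and Das [1] | 0.82645 | 0.25000 | 0.00826 | 0.00010 | $1-2\rho$ | $1/\rho^2$ |
| Kantorovich bound [2, 3] | 0.99773 | 0.88889 | 0.30556 | 0.03883 | $1-\rho^2/4$ | $4/\rho$ |
| Exact value (Corollary 7) | 0.99997 | 0.98973 | 0.67925 | 0.14152 | $1-\rho^3/32$ | $16/\rho$ |

**Table 1: The weak submodularity constant can be computed exactly.** The table shows the constant $\zeta$ for $\phi(x)=x/(1+x)$ over all datasets of spectral radius below $\rho$, in any dimension $m\ge2$. The last two columns give leading terms.

## Abstract

A matrix spectral function values a dataset by summing a scalar function $\phi$ over the eigenvalues of its Gram matrix. Bilmes, Bhatt and Das proved that it is $\zeta$-weakly DR submodular whenever $-\phi'$ is $\zeta$-weakly matrix monotone. We strengthen their theorem to a complete characterization. The hypothesis is necessary in every fixed dimension, with the same $\zeta$, and it suffices to test it on rank-1 updates. It holds in all dimensions exactly when some matrix antitone function lies between $\zeta\phi'$ and $\phi'$. Consequently, weak submodularity is equivalent to the existence of a submodular matrix spectral function that matches every marginal gain on every dataset within the factor $\zeta$. We also show that the best constant in dimension $m$ agrees with the dimension-free constant up to a relative error $O(\sqrt{\log m/m})$, uniformly in $\phi$ and in the spectral bound. Finally, we determine the best constants for the power-law and saturating exponential objectives. Their loss $1-\zeta$ is cubic in a small spectral radius, where the earlier bound gives a linear loss.

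## 1 Introduction, Background, and Weak Submodularity

We study objectives of the form $f(X)=\operatorname{tr}\phi(B_X)$, where $B_X$ is the Gram matrix of a data subset $X$. Examples include the log Vendi score and log-determinants. Such a function is submodular on all datasets precisely when $-\phi'$ is matrix monotone [4, 5, 6, 7]. This excludes natural saturating choices such as $x/(1+x)$ and $1-e^{-x}$. To accommodate them, Bilmes, Bhatt and Das [1] introduced weak matrix monotonicity. Their main theorem derives $\zeta$-weak DR submodularity from it, and hence a $1-e^{-\zeta}$ guarantee for greedy selection.

That theorem gives a sufficient condition, and the condition ranges over all ordered pairs of matrices. It does not identify the functions that qualify or their best constants. The estimate supplied in [1], for concave $\phi$ and spectral radius $\rho$, is $\zeta\ge\phi'(\rho)/\phi'(0)$. This can be close to zero even when $f$ is submodular.

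Our main result is that the best constant solves a scalar approximation problem:
$$\zeta_*=\max\{\zeta\in[0,1]:\ \zeta\phi'\le h\le\phi'\text{ for some matrix antitone }h\}.$$
Integrating an optimal $h$ produces a submodular surrogate for $f$, with no further loss in the constant. We show that $\zeta_*$ also governs any large fixed embedding dimension. For the power-law and exponential objectives of [1], it is attained in dimension two and has an explicit formula (Table 1).

Section 2 proves the converse in each dimension. Section 3 gives the scalar characterization, the surrogate, and the dependence on dimension. Section 4 computes exact constants, and Section 5 concludes. All proofs are in Appendices A–D, and Appendix E discusses limitations.

## 2 Weak Matrix Monotonicity is Necessary

Fix $\rho\in(0,\infty]$ and let $J=(0,\rho)$. Call $\phi:[0,\rho)\to\mathbb R$ *admissible* if it is continuous, non-decreasing, continuously differentiable on $J$, and has $\phi(0)=0$. Concavity is not assumed.

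A *dataset* in $\mathbb R^m$ is a finite family $(u_i)_{i\in V}$ with $\|B_V\|<\rho$, where $B_X=\sum_{i\in X}u_iu_i^\top$. Write
$$f_\phi(X)=\operatorname{tr}\phi(B_X),\qquad f_\phi(Z\mid X)=f_\phi(X\cup Z)-f_\phi(X).$$
The function $f_\phi$ is *$\zeta$-weakly DR submodular* if
$$f_\phi(s\mid X)\ge\zeta f_\phi(s\mid Y)\qquad\text{for all }X\subseteq Y\subseteq V,\ s\in V\setminus Y.\tag{1}$$
Let $\zeta_m=\zeta_m(\phi,\rho)$ be the largest $\zeta\in[0,1]$ for which (1) holds on every dataset in $\mathbb R^m$.

A function $g:J\to[0,\infty)$ is *$\zeta$-weakly matrix antitone of order $m$* if
$$g(A)\succeq\zeta g(B)\tag{2}$$
for all real symmetric $m\times m$ matrices $A\preceq B$ with spectra in $J$. We omit the order when (2) holds for every $m$, and we omit "$\zeta$-weakly" when $\zeta=1$. In the language of [1], condition (2) says that $-g$ is $\zeta$-weakly matrix monotone. The main theorem of [1] is the implication (c)$\Rightarrow$(a) below.

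**Theorem 1 (Characterization in Each Dimension).** *Let $\phi$ be admissible, $m\ge1$, and $\zeta\in[0,1]$. The following are equivalent.*

- *(a) $f_\phi$ is $\zeta$-weakly DR submodular on every dataset in $\mathbb R^m$.*
- *(b) On every dataset in $\mathbb R^m$, inequality (1) holds whenever $|Y\setminus X|=1$.*
- *(c) $\phi'$ is $\zeta$-weakly matrix antitone of order $m$.*
- *(d) $\phi'$ satisfies (2) in dimension $m$ whenever $B-A$ has rank at most one.*

The proof is in Appendix B.2. For $\zeta=1$, the passage from (b) to (a) follows by adding elements one at a time. For $\zeta<1$, that argument gives only $\zeta^{|Y\setminus X|}$. General set functions do suffer this loss, as $f(X)=\sum_{j=1}^{|X|}\zeta^{-j}$ shows. By Theorem 1, the worst-case constant of a matrix spectral function does not compound.

## 3 Weakly Matrix Monotone Functions

We next describe every function that satisfies (2). Put
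$$\omega(x)=\frac{x}{1-x/\rho},\qquad k_t(x)=\frac{1+t}{x+t}\quad(0\le t<\infty),\qquad k_\infty(x)=1,$$
with $\omega(x)=x$ if $\rho=\infty$. Let $\mathcal H_\rho$ consist of the functions
$$h(x)=\int_{[0,\infty]}k_t(\omega(x))\,d\tau(t),\qquad x\in J,\tag{3}$$
where $\tau$ is a finite non-negative measure. Loewner's theorem [8] identifies $\mathcal H_\rho$ with the non-negative matrix antitone functions on $J$.

### 3.1 Loewner's Theorem Holds with a Constant

**Theorem 2 (Loewner Theorem for Weakly Matrix Antitone Functions).** *Let $g:J\to[0,\infty)$ be any function and let $\zeta\in[0,1]$. Then $g$ is $\zeta$-weakly matrix antitone if and only if some $h\in\mathcal H_\rho$ satisfies*
$$\zeta g\le h\le g\quad\text{on }J.$$

The proof is in Appendix B.3. It needs no regularity of $g$, and the case $\zeta=1$ recovers Loewner's representation.

The closest earlier work is in interpolation theory. Peetre [9] described interpolation functions up to multiplicative constants. Sparr [10] proved Loewner's theorem by a duality argument, whose outline we follow. Ameur [11] proved that Hilbert couples are exact Calderón couples. His theorem combined with duality offers another route to Theorem 2, although we have not seen this consequence stated. Our route refines a decomposition of Heinävaara [12] and keeps track of both rank and dimension, as Theorems 1 and 4 require.

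### 3.2 Weak Submodularity Leads to a Submodular Surrogate

The following is our main result.

**Theorem 3 (Characterization of Weakly DR Submodular Matrix Spectral Functions).** *Let $\phi$ be admissible and $\zeta\in[0,1]$. The following are equivalent.*

- *(a) $f_\phi$ is $\zeta$-weakly DR submodular on every dataset, in every dimension.*
- *(b) Some $h\in\mathcal H_\rho$ satisfies $\zeta\phi'\le h\le\phi'$ on $J$.*
- *(c) There is an admissible $\psi$ such that, on every dataset, $f_\psi$ is monotone submodular and*
$$\zeta f_\phi(Z\mid X)\le f_\psi(Z\mid X)\le f_\phi(Z\mid X)\qquad\text{for all }X,Z\subseteq V.\tag{4}$$

*In particular, the best dimension-free constant is*
$$\zeta_*:=\inf_m\zeta_m=\max\{\zeta\in[0,1]:\ \zeta\phi'\le h\le\phi'\text{ for some }h\in\mathcal H_\rho\}.\tag{5}$$

The proof is in Appendix B.4. Formula (5) is a linear program in $(\zeta,\tau)$ and involves no matrices. The theorem applies equally to principal submatrices of a positive semidefinite kernel matrix of norm below $\rho$. Indeed, such a matrix is the Gram matrix of a dataset, and its principal submatrix on $X$ has the same non-zero eigenvalues as $B_X$.

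**Corollary 4 (Submodular Algorithms Transfer).** *Let $\psi$ be as in Theorem 3(c).*

- *(i) Under a cardinality constraint, greedy maximization of $f_\psi$ gives a $(1-e^{-\zeta})$-approximation for $f_\phi$.*
- *(ii) Over any family of feasible sets, an $a$-approximate maximizer of $f_\psi$ is an $a\zeta$-approximate maximizer of $f_\phi$.*

The proof is also in Appendix B.4. Part (i) retains the guarantee of [1] while permitting lazy evaluation, which relies on exact submodularity. Part (ii), with the algorithm of [13], gives ratio $(1-1/e)\zeta$ in expectation under any matroid constraint. Since $f_\psi$ is itself a matrix spectral function, the secular-equation updates of [1] apply to it.

### 3.3 The Embedding Dimension Hardly Matters

In applications $m$ is fixed, and $\zeta_m$ can exceed $\zeta_*$. For example, the functions of Hansen, Ji and Tomiyama [14], which are matrix monotone of order $m$ but not of order $m+1$, give $\zeta_m=1>\zeta_*$ on a finite interval. The relative difference nevertheless tends to zero uniformly, however small $\zeta_*$ may be.

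**Theorem 5 (Uniform Convergence in the Dimension).** *There is an absolute constant $C$ such that, for every $\rho\in(0,\infty]$, every admissible $\phi$, and every $m\ge2$,*
$$\Big(1-C\sqrt{\tfrac{\log m}{m}}\Big)\zeta_m\le\zeta_*\le\zeta_m.$$

The proof is in Appendix C. Thus weak submodularity in one large dimension already yields a submodular surrogate, with almost the same constant, in all dimensions.

## 4 Exact Constants for Practical Functions

Up to an additive normalization, the three families proposed in [1] are
$$\phi_1(x)=\beta^{-\alpha}-(x+\beta)^{-\alpha},\qquad\phi_2(x)=1-e^{-x},\qquad\phi_3(x)=\frac{x}{(1+x^\alpha)^{1/\alpha}},$$
with $\alpha,\beta>0$. A spectral bound is essential for all three. If $\rho=\infty$, every non-zero $h\in\mathcal H_\rho$ satisfies $h(x)\ge h(1)/x>0$ for $x\ge1$. Hence (5) gives $\zeta_*=0$ for every bounded non-constant $\phi$.

Assume from now on in this section that $\rho<\infty$. Define the cross-ratio
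$$\chi(y_1,y_2,y_3,y_4)=\frac{(y_1-y_2)(y_3-y_4)}{(y_1-y_3)(y_2-y_4)}.$$
Say that a strictly monotone $g$ *contracts cross-ratios* if
$$\chi(g(x_1),\dots,g(x_4))\le\chi(x_1,\dots,x_4)\qquad\text{whenever }x_1<x_2<x_3<x_4.$$
This is the distortion property associated with negative Schwarzian derivative in one-dimensional dynamics [15].

**Theorem 6 (Two Dimensions Suffice).** *Let $\phi$ be admissible. Suppose $g=\phi'$ extends to a positive, continuous, strictly decreasing function on $[0,\rho]$ that contracts cross-ratios. For $\mathbf x=(x_1<x_2<x_3<x_4)$ in $[0,\rho]$, let $z(\mathbf x)$ be the unique $z\in(0,1]$ with*
$$\chi\big(g(x_1),zg(x_2),g(x_3),zg(x_4)\big)=\chi(\mathbf x).\tag{6}$$
*Then $\zeta_m=\zeta_*=\min_{\mathbf x}z(\mathbf x)$ for every $m\ge2$, and a Möbius function $h$ attains (5). The hypotheses hold for $\phi_1$, for $\phi_2$, and for $\phi_3$ with $\alpha\ge1$.*

**Corollary 7 (Power-Law and Exponential Constants).** *For every $m\ge2$ we have $\zeta_m=e^{-2d}$, where $d$ is as follows. For $\phi_1$, with $p=\alpha+1$ and $L=\frac12\log(1+\rho/\beta)$,*
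$$d=\max_{0\le\sigma\le L/2}\Big[\operatorname{arsinh}\Big(\sinh\sigma\,\frac{\sinh(p(L-\sigma))}{\sinh(L-\sigma)}\Big)-p\sigma\Big].$$
*For $\phi_2$, with $L=\rho/2$,*
$$d=\max_{0\le\sigma\le L/2}\Big[\operatorname{arsinh}\Big(\sigma\,\frac{\sinh(L-\sigma)}{L-\sigma}\Big)-\sigma\Big].$$
*As $\rho\to0$, the loss $1-\zeta_m$ is asymptotic to $\alpha(\alpha+1)(\alpha+2)\rho^3/(192\beta^3)$ for $\phi_1$ and to $\rho^3/192$ for $\phi_2$. For $\phi(x)=x/(1+x)$,*
$$\zeta_m=\frac{256(1+\rho)^3}{\big(\rho+\sqrt{\rho^2+16\rho+16}\big)^4}.\tag{7}$$

Both results are proven in Appendix D.

For $x/(1+x)$, the bound in [1] is $(1+\rho)^{-2}$. A stronger bound follows from the Kantorovich-type inequality of [2, 3]: if $P\succeq Q$ and $Q$ has spectrum in $[a,b]\subset(0,\infty)$, then $P^2\succeq\frac{4ab}{(a+b)^2}Q^2$. Taking $P=(I+A)^{-1}$ and $Q=(I+B)^{-1}$ gives $4(1+\rho)/(2+\rho)^2$, the middle row of Table 1. That inequality restricts the spectrum of only one matrix. Formula (7) uses both restrictions and cannot be improved.

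## 5 Conclusions and Future Work

We characterized the weakly DR submodular matrix spectral functions and expressed their best constant as a scalar approximation problem. The solution of that problem supplies a submodular surrogate and exact constants for practical objectives. It remains to find the optimal rate in Theorem 5 and to test the surrogates on data selection tasks.

## Appendix A: Background on Rank-1 Updates

Except for $\tau$ in (3), all measures below are non-negative and finitely supported. We write $|\mu|$ for total mass. The *spectral measure* of a symmetric matrix $A$ at a vector $u$ is the measure $\mu$ with $\int g\,d\mu=u^\top g(A)u$ for every $g$.

We say that $g:J\to[0,\infty)$ has property $R(m,\zeta)$ if it satisfies (2) in dimension $m$ whenever $B=A+vv^\top$. This implies the same property in smaller dimensions, by appending a common diagonal block to $A$ and $B$.

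The next lemma is classical; see [12, Lemma 3.3]. We include its short proof.

**Lemma 8 (Realizing a Square).** *Let $a_1<b_1<\dots<a_n<b_n$, and put $p_A(z)=\prod_i(z-a_i)$ and $p_B(z)=\prod_i(z-b_i)$. For $A=\operatorname{diag}(a_i)$, there is a real $v$ such that $B=A+vv^\top$ has eigenvalues $b_i$. For every real polynomial $Q$ of degree less than $n$, there is a real $u$ with*
$$u^\top\big[(A-zI)^{-1}-(B-zI)^{-1}\big]u=\frac{Q(z)^2}{p_A(z)p_B(z)}.$$

*Proof.* By interlacing, $-p_B(a_i)/p_A'(a_i)>0$. Let $v_i$ be its square root. Partial fractions give
$$1-v^\top(zI-A)^{-1}v=p_B(z)/p_A(z),$$
so $\det(zI-B)=p_B(z)$. Set $u_i=Q(a_i)/(v_ip_A'(a_i))$. Then $u^\top(zI-A)^{-1}v=Q/p_A$. By the Sherman–Morrison formula, the left side of the claimed identity is $(Q/p_A)^2/(p_B/p_A)$. ∎

## Appendix B: Proofs of the Characterization

### B.1 A decomposition without cancellation

Heinävaara [12, Section 7] writes resolvent differences as sums of the terms in Lemma 8, by replacing linear factors with convex combinations of factors at the two extreme nodes. When $\zeta<1$, positive and negative masses are weighted differently, so we also need the terms not to cancel. Using adjacent nodes achieves this.

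**Lemma 9 (Rank-1 Updates Suffice).** *Let $g$ have property $R(m,\zeta)$, with $\zeta\in[0,1]$. Let $\mu,\nu$ be measures of equal mass on nodes $x_1<\dots<x_N$ in $J$, where $N\le2m+1$ and a node may have zero mass. Suppose*
$$r(z):=\int\frac{d(\mu-\nu)(x)}{x-z}\ge0\qquad\text{for all real }z\notin[x_1,x_N].$$
*Then $\zeta\int g\,d\nu\le\int g\,d\mu$.*

*Proof.* We may assume $\mu\ne\nu$. Write $r=P/D$ with $D(z)=\prod_i(z-x_i)$. Equality of masses gives $\deg P\le N-2$. The polynomial $P$ has positive leading coefficient and no sign change outside $[x_1,x_N]$. Every non-negative real polynomial is a sum of two squares, so
$$P(z)=\big(Q_1(z)^2+Q_2(z)^2\big)\prod_{j=1}^{k}(z-y_j),\qquad y_j\in[x_1,x_N].$$
Since $r\ge0$ near $-\infty$, we have $k\equiv N\pmod2$.

Leave a factor $z-y_j$ unchanged if $y_j$ is a node. Otherwise $x_i<y_j<x_{i+1}$ for some $i$, and we write $z-y_j$ as a convex combination of $z-x_i$ and $z-x_{i+1}$. At every node, each of these two factors either vanishes or has the sign of $z-y_j$.

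Expanding and discarding zero terms gives $r=\sum_\ell r_\ell$. Each $r_\ell$ is the square of a real polynomial, times $k$ factors of the form $z-x_i$, divided by $D$. Each is $O(z^{-2})$ at infinity. By the sign property, no two terms have residues of opposite signs at the same node.

Fix $\ell$, and let $F$ be the set of nodes that occur an even number of times, possibly zero, among its $k$ factors. Then
$$r_\ell(z)=\frac{Q(z)^2}{\prod_{x\in F}(z-x)}$$
for a real polynomial $Q$. We have $|F|\equiv N-k\equiv0\pmod2$, so $|F|=2n$ with $n\le m$. The decay at infinity gives $\deg Q<n$.

Apply Lemma 8 to the points of $F$, and let $\mu_\ell,\nu_\ell$ be the spectral measures of $A,B$ at $u$. Their supports are disjoint, and
$$r_\ell(z)=\int\frac{d(\mu_\ell-\nu_\ell)(x)}{x-z},\qquad\zeta\int g\,d\nu_\ell\le\int g\,d\mu_\ell.$$
Because the residues do not cancel, $\sum_\ell\mu_\ell$ and $\sum_\ell\nu_\ell$ have disjoint supports. Their difference is $\mu-\nu$. Hence
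$$\mu=\sum_\ell\mu_\ell+\eta,\qquad\nu=\sum_\ell\nu_\ell+\eta,\qquad\eta=\min(\mu,\nu).$$
Sum the inequalities over $\ell$ and add $\zeta\int g\,d\eta\le\int g\,d\eta$. ∎

### B.2 Proof of Theorem 1 (Characterization in Each Dimension)

If $A$ and $A+uu^\top$ have spectra in $J$, differentiation of the trace gives
$$\operatorname{tr}\phi(A+uu^\top)-\operatorname{tr}\phi(A)=\int_0^1u^\top\phi'(A+tuu^\top)u\,dt.\tag{8}$$

**(a)$\Rightarrow$(b).** This is immediate.

**(b)$\Rightarrow$(d).** Let $A$ and $B=A+vv^\top$ have spectra in $J$, and fix $u$. Choose vectors indexed by $X$ with $B_X=A$. Form $Y$ by adding $v$, and let $s$ index the vector $\sqrt\delta\,u$. For small $\delta>0$, these vectors form a dataset. Divide (1) by $\delta$ and let $\delta\to0$. By (8), we obtain $u^\top\phi'(A)u\ge\zeta u^\top\phi'(B)u$.

**(d)$\Rightarrow$(c).** Let $A\preceq B$ have spectra in $J$, and let $\mu,\nu$ be their spectral measures at $u$. Both have mass $\|u\|^2$. Take as nodes the at most $2m$ eigenvalues of the two matrices.

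For $z<x_1$ we have $0\prec A-zI\preceq B-zI$. For $z>x_N$ we have $0\prec zI-B\preceq zI-A$. In both cases $(A-zI)^{-1}\succeq(B-zI)^{-1}$. Lemma 9 now gives $u^\top\phi'(A)u\ge\zeta u^\top\phi'(B)u$.

**(c)$\Rightarrow$(a).** This is the argument of [1]. For small $\delta>0$, apply (8) with $u=u_s$ to $B_X+\delta I$ and to $B_Y+\delta I$. By (c), the first integrand is at least $\zeta$ times the second. Integrate and let $\delta\to0$. ∎

### B.3 Proof of Theorem 2 (Loewner Theorem for Weakly Matrix Antitone Functions)

We first reduce to $\rho=\infty$. Inversion of positive definite matrices reverses order and preserves the rank of a difference. Moreover, $\omega(A)^{-1}=A^{-1}-\rho^{-1}I$. Thus $A\mapsto\omega(A)$ is a bijection from matrices with spectrum in $J$ to positive definite matrices, and it preserves order and ranks of differences in both directions. Replacing $g$ by $g\circ\omega^{-1}$, we may take $J=(0,\infty)$.

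Define
$$S_\mu(t)=\int\frac{d\mu(x)}{x+t}.$$
Call $(\mu,\nu)$ an *ordered pair* if $S_\nu(t)\le S_\mu(t)$ for all $t>0$.

**Lemma 10 (Ordered Pairs with Few Atoms).** *Let $g$ have property $R(m,\zeta)$ on $(0,\infty)$. If an ordered pair $(\mu,\nu)$ has at most $2m-2$ atoms in total, then $\zeta\int g\,d\nu\le\int g\,d\mu$.*

*Proof.* If $\mu=0$, then $\nu=0$. Otherwise it suffices to prove the claim with $(1+\delta)\mu$ in place of $\mu$, for every $\delta>0$. We may therefore assume that $G=S_\mu-S_\nu$ is positive on $[0,\infty)$ and that $c=|\mu|-|\nu|>0$.

Since $G(t)=c/t+O(t^{-2})$ at infinity, $c/G(t)-t$ is bounded above on $[0,\infty)$. For large $b$, the measure $\hat\nu=\nu+c\delta_b$ consequently satisfies $S_{\hat\nu}<S_\mu$ on $[0,\infty)$. It has the same mass as $\mu$. Increasing $b$, we may also assume that its first moment exceeds that of $\mu$.

The function $r(z)=\int(x-z)^{-1}d(\mu-\hat\nu)(x)$ is positive on $(-\infty,0]$, and hence on a neighborhood of $0$. It is also positive for large $z$, because
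$$r(z)=z^{-2}\int x\,d(\hat\nu-\mu)+O(z^{-3}).$$
Add two nodes of zero mass, one sufficiently close to $0$ and one sufficiently large. There are now at most $2m+1$ nodes, and Lemma 9 applies to $(\mu,\hat\nu)$. Finally, $\int g\,d\nu\le\int g\,d\hat\nu$. ∎

**Lemma 11 (Duality).** *Let $g:(0,\infty)\to[0,\infty)$ and $\theta\in[0,1]$. If $\theta\int g\,d\nu\le\int g\,d\mu$ for every ordered pair, then some $h\in\mathcal H_\infty$ satisfies $\theta g\le h\le g$.*

*Proof.* Fix a finite set $F\subset(0,\infty)$ containing $1$. The vectors $k_t|_F$, for $t\in[0,\infty]$, form a compact set on which the coordinate at $1$ equals one. The convex cone they generate is therefore closed, and it equals $\mathcal H_\infty|_F$.

Suppose this cone misses the compact box $\prod_{x\in F}[\theta g(x),g(x)]$. Then some $c\in\mathbb R^F$ has non-negative inner product with the cone and negative inner product with the whole box. Let $\mu,\nu$ be the positive and negative parts of $c$. Testing on each $k_t$ shows that $(\mu,\nu)$ is an ordered pair. Testing on a corner of the box equal to $g$ on $\operatorname{supp}\mu$ and to $\theta g$ on $\operatorname{supp}\nu$ gives $\int g\,d\mu<\theta\int g\,d\nu$, a contradiction.

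Thus, for every such $F$, some measure $\tau$ in (3) gives the required inequalities on $F$. Its mass is $h(1)\le g(1)$. The non-negative measures on $[0,\infty]$ of mass at most $g(1)$ form a weak-* compact set. The constraints at each $x$ are closed, since $t\mapsto k_t(x)$ is continuous on $[0,\infty]$. The finite intersection property gives one measure that satisfies all the constraints. ∎

We can now prove Theorem 2. If $g$ is $\zeta$-weakly matrix antitone, Lemma 10 applies to every ordered pair, and Lemma 11 supplies $h$. Conversely, every $k_t$ is matrix antitone, and hence so is $h$. For $A\preceq B$ we obtain
$$g(A)\succeq h(A)\succeq h(B)\succeq\zeta g(B).\qquad∎$$

### B.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Theorems 1 and 2 show that (a) and (b) are equivalent. Since (a) holds exactly for $\zeta\le\inf_m\zeta_m$, this also proves (5), including attainment of the maximum.

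Assume (b) and set $\psi(x)=\int_0^xh$. The function $h$ is continuous on $J$ and satisfies $0\le h\le\phi'$, so $\psi$ is admissible. By Theorem 1 with constant one, $f_\psi$ is submodular. The three functions $\psi$, $\phi-\psi$ and $\psi-\zeta\phi$ are non-decreasing. The ordered eigenvalues of $B_X$ cannot decrease as $X$ grows, so the three corresponding set functions are monotone. This proves (c).

Assume (c). For $X\subseteq Y$ and $s\notin Y$,
$$f_\phi(s\mid X)\ge f_\psi(s\mid X)\ge f_\psi(s\mid Y)\ge\zeta f_\phi(s\mid Y),$$
which is (a). ∎

*Proof of Corollary 4.* Let $O$ maximize $f_\phi$ among sets of size at most $k$. If greedy on $f_\psi$ adds $s$ to the current set $X$, then
$$\zeta\big(f_\phi(O)-f_\phi(X)\big)\le f_\psi(O\mid X)\le kf_\psi(s\mid X)\le kf_\phi(s\mid X).$$
The gap to $f_\phi(O)$ therefore shrinks by the factor $1-\zeta/k$ at each step, proving (i).

For (ii), let $O$ maximize $f_\phi$ over the feasible family, and let $X$ be the approximate maximizer of $f_\psi$. Then $f_\phi(X)\ge f_\psi(X)\ge af_\psi(O)\ge a\zeta f_\phi(O)$. ∎

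## Appendix C: Proof that the Embedding Dimension Hardly Matters

We cut an arbitrary ordered pair into overlapping pieces and replace each piece by one with few atoms. The cuts use the discretizing sequences familiar from real interpolation [16].

**Lemma 12 (Ordered Pairs of Any Size).** *Let $0<\varepsilon\le1/11$ and put*
$$K=\lceil1/\varepsilon\rceil,\qquad M=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1+\varepsilon)}\Big\rceil.$$
*Suppose $m\ge(K+2)M+3$ and $g$ has property $R(m,\zeta)$ on $(0,\infty)$. Then every ordered pair satisfies*
$$(1-11\varepsilon)\,\zeta\int g\,d\nu\le\int g\,d\mu.$$

*Proof.* Assume $\mu\ne0$. For any measure $\eta$, put $T_\eta(t)=tS_\eta(t)$ and $T_\eta(\infty)=|\eta|$. Then $S_\eta$ is non-increasing and $T_\eta$ is non-decreasing. Write $S=S_\mu$ and $T=T_\mu$, and define
$$q_\eta=S_\eta/S=T_\eta/T\qquad\text{on }[0,\infty].$$
We use the first expression at $0$ and the second at $\infty$. The function $q_\eta$ depends linearly on $\eta$, and $q_\nu\le1=q_\mu$.

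**Step 1: A coarse grid.** Set $t_j=0$ for $j\le0$. Given a finite $t_j$ with $j\ge0$, let $t_{j+1}$ be the least finite $t>t_j$ with
$$S(t)\le\varepsilon S(t_j)\qquad\text{and}\qquad T(t_j)\le\varepsilon T(t).\tag{9}$$
If no such $t$ exists, set this and all later terms to $\infty$. This eventually happens, since $T$ is bounded and $T(t_1)>0$. As $t=T(t)/S(t)$, condition (9) gives $t_j\le\varepsilon^2t_{j+1}$.

On each non-degenerate cell $[t_j,t_{j+1}]$, one of $S,T$ varies by a factor of at most $1/\varepsilon$. On a bounded cell, this holds because one inequality in (9) is an equality. On the last cell, it holds for $T$, since otherwise (9) would hold for large $t$.

**Step 2: A fine grid.** Divide each cell into at most $M$ intervals, on each of which that same function varies by a factor of at most $1+\varepsilon$. If $[a,b]$ is one of these intervals, then for every $\eta$ and $t\in[a,b]$,
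$$\frac{\min\{q_\eta(a),q_\eta(b)\}}{1+\varepsilon}\le q_\eta(t)\le(1+\varepsilon)\max\{q_\eta(a),q_\eta(b)\}.\tag{10}$$
When $S$ varies slowly, this follows by dividing $S_\eta(b)\le S_\eta(t)\le S_\eta(a)$ by $S(t)$. When $T$ varies slowly, use $T_\eta$ in the same way.

**Step 3: Localization.** For $j\in\mathbb Z$, define
$$\nu_j=\nu|_{[t_j,t_{j+K})},\qquad\mu_j=\mu|_{[t_{j-2},t_{j+K+2})}.$$
Counting cells gives
$$\sum_j\nu_j=K\nu,\qquad\sum_j\mu_j=(K+4)\mu.\tag{11}$$
Fix $j$ with $\nu_j\ne0$, and let $W=[t_{j-1},t_{j+K+1}]$. Take $t\in W$. The atoms of $\mu$ below $t_{j-2}$, if any, contribute to $T(t)$ at most their total mass. That mass is at most
$$2T(t_{j-2})\le2\varepsilon T(t_{j-1})\le2\varepsilon T(t).$$
The atoms at or above $t_{j+K+2}$, if any, contribute to $S(t)$ at most
$$2S(t_{j+K+2})\le2\varepsilon S(t_{j+K+1})\le2\varepsilon S(t).$$
Hence $q_{\mu_j}\ge1-4\varepsilon$ and $q_{\nu_j}\le1$ on $W$.

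**Step 4: Reducing the number of atoms.** The interval $W$ contains at most $(K+2)M+1\le m-2$ fine grid points. By Carathéodory's theorem for cones, there is a measure $\mu'$ on at most $m-1$ atoms of $\mu_j$ such that $\int g\,d\mu'=\int g\,d\mu_j$ and $q_{\mu'}=q_{\mu_j}$ at those grid points. Obtain $\nu'$ from $\nu_j$ in the same way. By (10),
$$q_{\nu'}\le c_0q_{\mu'}\quad\text{on }W,\qquad c_0=\frac{(1+\varepsilon)^2}{1-4\varepsilon}.$$

**Step 5: Extending the comparison outside $W$.** Put $c=(1+\varepsilon^2)c_0$. The measure $\nu'$ is supported in $[t_j,t_{j+K})$. For $0<t<t_{j-1}$, the bound $t_{j-1}\le\varepsilon^2t_j$ gives
$$S_{\nu'}(t)\le S_{\nu'}(0)\le(1+\varepsilon^2)S_{\nu'}(t_{j-1})\le cS_{\mu'}(t_{j-1})\le cS_{\mu'}(t).$$
For $t>t_{j+K+1}$, the bound $t_{j+K}\le\varepsilon^2t_{j+K+1}$ gives
$$T_{\nu'}(t)\le|\nu'|\le(1+\varepsilon^2)T_{\nu'}(t_{j+K+1})\le cT_{\mu'}(t_{j+K+1})\le cT_{\mu'}(t).$$
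Thus $(c\mu',\nu')$ is an ordered pair with at most $2m-2$ atoms. Lemma 10 yields
$$\zeta\int g\,d\nu_j\le c\int g\,d\mu_j.$$
This is trivial when $\nu_j=0$. Summing over $j$ and using (11) proves the lemma, because
$$\frac{K}{c(K+4)}\ge(1-4\varepsilon)^2(1-\varepsilon)^2(1-\varepsilon^2)\ge1-11\varepsilon.\qquad∎$$

*Proof of Theorem 5.* The upper bound holds by definition. By Theorem 1 and the reduction in Appendix B.3, the function $\phi'\circ\omega^{-1}$ has property $R(m,\zeta_m)$ on $(0,\infty)$. Lemmas 12 and 11, together with (5), give
$$\zeta_*\ge(1-11\varepsilon)\zeta_m$$
whenever $\varepsilon\le1/11$ and $m\ge(K+2)M+3$. This threshold is $O(\varepsilon^{-2}\log(1/\varepsilon))$. Take $\varepsilon=C_0\sqrt{\log m/m}$ for a sufficiently large absolute constant $C_0$, and set $C=11C_0$. If $\varepsilon>1/11$, the claimed lower bound is non-positive and holds trivially. ∎

## Appendix D: Proofs of the Exact Constants

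We use the following case of Chebyshev's alternation theorem [17, Chapter II]. Let $w$ be positive and continuous on a compact interval. Among quotients $\eta$ of polynomials of degree at most one, with no pole on the interval, one minimizes $\delta=\max|1-w\eta|$. Its error takes the values $\pm\delta$ with alternating signs at four points if $\eta$ is non-constant, and at three points if $\eta$ is a non-zero constant.

### D.1 Proof of Theorem 6 (Two Dimensions Suffice)

For a quadruple $\mathbf x$, write $g_i=g(x_i)$ and
$$\Gamma(z)=\chi(g_1,zg_2,g_3,zg_4)=\frac{(g_1-zg_2)(g_3-zg_4)}{z(g_1-g_3)(g_2-g_4)}.$$
For $z>0$, this function is strictly decreasing as long as both factors in the numerator are positive. In particular, it decreases on $(0,1]$ from $+\infty$ to $\Gamma(1)\le\chi(\mathbf x)$. So $z(\mathbf x)$ is well defined and continuous in $\mathbf x$.

**Upper bound.** Let $\mathbf x$ lie in $J$ and put $z=z(\mathbf x)$. The numbers $g_1,zg_2,g_3,zg_4$ have cross-ratio $\chi(\mathbf x)\in(0,1)$. They are therefore distinct, and a real Möbius function $\eta$ maps $x_1,\dots,x_4$ to them in order.

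By Lemma 8, there is $B=A+vv^\top$ with $A=\operatorname{diag}(x_1,x_3)$ and eigenvalues $x_2,x_4$. A Möbius function is affine or of the form $c_1+c_2/(x-c_3)$. In either case,
$$g(A)-zg(B)=\eta(A)-\eta(B)$$
has rank at most one. A non-zero vector $u$ in its kernel satisfies $u^\top g(A)u=z\,u^\top g(B)u>0$. Theorem 1 gives $\zeta_2\le z(\mathbf x)$. By continuity, this holds for every quadruple in $[0,\rho]$.

**Lower bound.** Apply the alternation theorem with $w=1/g$, obtaining $\eta$ and $\delta$. The constant $\min g$ has error below one, so $\delta<1$ and $\eta>0$. A positive constant has strictly monotone error, which cannot alternate at three points. Thus $\eta$ is non-constant. Put
$$h=\frac{\eta}{1+\delta},\qquad z_0=\frac{1-\delta}{1+\delta}.$$
Then $z_0g\le h\le g$, and $h/g$ alternates between $1$ and $z_0$ on some quadruple $\mathbf x$.

Two consecutive points of this quadruple have $h(x_i)=g_i>z_0g_{i+1}=h(x_{i+1})$, so $h$ is decreasing. It is thus either affine and decreasing, or of the form $c_1+c_2/(x-c_3)$ with $c_2>0$ and $c_3\notin[0,\rho]$. In both cases it is matrix antitone on $J$. Hence $h\in\mathcal H_\rho$ and $\zeta_*\ge z_0$.

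Suppose that $z_0<1$ and the values of $h/g$ on $\mathbf x$ are $(z_0,1,z_0,1)$. Since $h$ is decreasing, both $g_1-g_2/z_0$ and $g_3-g_4/z_0$ are positive. Möbius functions preserve cross-ratios, so
$$\chi(\mathbf x)=\Gamma(1/z_0)<\Gamma(1)\le\chi(\mathbf x),$$
a contradiction. The values must be $(1,z_0,1,z_0)$, which gives $z(\mathbf x)=z_0$. For every $m\ge2$ we conclude that
$$z_0\le\zeta_*\le\zeta_m\le\zeta_2\le\inf_{\mathbf x'}z(\mathbf x')\le z_0.$$

**The three families.** Reversing the order of its arguments leaves $\chi$ unchanged. Hence contraction of cross-ratios is preserved under composition of strictly monotone maps. Möbius maps have the property with equality. For $x_i=e^{2\theta_i}$ with $\theta_1<\dots<\theta_4$,
$$\chi(x_1^p,\dots,x_4^p)=\frac{\sinh(p(\theta_2-\theta_1))}{\sinh(p(\theta_3-\theta_1))}\cdot\frac{\sinh(p(\theta_4-\theta_3))}{\sinh(p(\theta_4-\theta_2))}.\tag{12}$$
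Both factors decrease in $p>0$, because $y\coth y$ is increasing for $y>0$. Thus $x^p$ contracts cross-ratios for $p\ge1$. Comparing $p=1$ with $p\to0$ shows that the exponential does too. The derivatives
$$\phi_1'=\alpha(x+\beta)^{-\alpha-1},\qquad\phi_2'=e^{-x},\qquad\phi_3'=(1+x^\alpha)^{-1-1/\alpha}$$
are compositions of these maps, provided $\alpha\ge1$ in the last case. The endpoint $x=0$ follows by continuity. ∎

### D.2 Proof of Corollary 7 (Power-Law and Exponential Constants)

For $\phi_1$, use the coordinate $y=\log(1+x/\beta)-L$ and put $w(y)=\tanh(y/2)$. For $\phi_2$, use $y=x-L$ and put $w(y)=y$ and $p=1$. In both cases $y\in[-L,L]$ and $w$ is an increasing Möbius function of $x$. Multiplying $\phi$ by a positive constant, we may assume $g=\phi'=e^{-py}$.

**A symmetric quadruple is optimal.** For $0\le c<1/w(L)$, define
$$h_c=\frac{1-cw}{1+cw},\qquad E_c(y)=\log\frac{h_c}{g}=py-2\operatorname{artanh}(cw(y)).$$
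The function $E_c$ is odd. On $[0,L]$ it is either strictly increasing or strictly concave. This is immediate for $\phi_2$. For $\phi_1$ we have
$$E_c'(y)=p-\frac{c(1-w^2)}{1-c^2w^2},$$
which is positive if $c\le1$ and strictly decreasing on $[0,L]$ if $c>1$. In all cases, $E_c\ge\min\{0,E_c(L)\}$ on $[0,L]$.

The continuous function $c\mapsto\max_{[0,L]}E_c+E_c(L)$ is positive at $0$ and tends to $-\infty$ as $c\to1/w(L)$. Choose a zero $c$, and set $d=\max_{[0,L]}E_c=-E_c(L)$. Then $|E_c|\le d$ on $[-L,L]$. Since $E_c$ is not identically zero, $d>0$ and the maximum on $[0,L]$ is attained at some $y_0\in(0,L)$.

The function $h=e^{-d}h_c$ is a positive decreasing Möbius function with $e^{-2d}g\le h\le g$. At $(-L,-y_0,y_0,L)$, the ratio $h/g$ takes the values $(1,e^{-2d},1,e^{-2d})$. So this quadruple has $z(\mathbf x)=e^{-2d}\le\zeta_*$. By Theorem 6, it attains the minimum and $\zeta_m=e^{-2d}$ for all $m\ge2$.

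**The formulas.** Consider any quadruple $(-L,-y_0,y_0,L)$. Write $y_0=L-2\sigma$ and $z(\mathbf x)=e^{-2d(\sigma)}$. Expressing cross-ratios through hyperbolic sines as in (12), and taking square roots, turns (6) into
$$\frac{\sinh(p\sigma+d(\sigma))}{\sinh(p(L-\sigma))}=\begin{cases}\sinh\sigma/\sinh(L-\sigma)&\text{for }\phi_1,\\ \sigma/(L-\sigma)&\text{for }\phi_2.\end{cases}$$
Solving for $d(\sigma)$ and maximizing gives the two formulas. The endpoints $\sigma=0$ and $\sigma=L/2$ contribute zero.

**Small spectral radius.** Taylor expansion gives, uniformly in $0\le\sigma\le L/2$,
$$d(\sigma)=\frac{\kappa}{6}\,\sigma L(L-2\sigma)+O(L^5),$$
where $\kappa=p(p^2-1)$ for $\phi_1$ and $\kappa=1$ for $\phi_2$. The leading term is largest at $\sigma=L/4$. Thus $1-\zeta_m\sim\kappa L^3/24$, which gives the stated asymptotics.

**The function $x/(1+x)$.** Here $p=2$ and $e^{2L}=1+\rho$. Since $2\sinh\sigma\cosh(L-\sigma)=\sinh L-\sinh y_0$,
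$$d(\sigma)=\operatorname{arsinh}(\sinh L-\sinh y_0)+\operatorname{arsinh}(\sinh y_0)-L.$$
By concavity of $\operatorname{arsinh}$ on $[0,\infty)$, the maximum is $2\operatorname{arsinh}(\frac12\sinh L)-L$. Substituting $\sinh L=\rho/(2\sqrt{1+\rho})$ gives (7). ∎

## Appendix E: Limitations

Our constants are exact in the worst case over datasets with a given spectral bound, and an individual dataset may have a larger constant. They determine weak DR submodularity; we do not claim that the approximation ratios in Corollary 4 are optimal among all algorithms. For $\phi_3$ with $\alpha<1$, Theorems 1, 3 and 5 apply, but we have not reduced (5) to a formula in four points.
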